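# The Limits of Two Shelves and of Contiguity for Scheduling Independent Monotonic Malleable Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mounié, Rapine and Trystram schedule independent monotonic malleable tasks within a factor $\frac32+\varepsilon$ of the optimal makespan. Their method combines a knapsack test, two shelves and contiguous allocation. We study how far each ingredient can go, measured against the optimum over all schedules, contiguous or not. If one common date separates the two shelves, the best possible factor is exactly $\frac32$. If we only require that each processor execute at most two parallel tasks, it is exactly $\frac43$. With at most $k$ parallel tasks per processor it is still $1+\Omega(1/k^2)$. The knapsack constraints given by all dual feasible functions, taken together, have a worst case gap of exactly $\frac43$. Finally, the worst case cost of contiguity alone lies between $\frac{11}{10}$ and $\frac43$.

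**Key words.** Scheduling, malleable tasks, shelves, contiguous allocation, lower bounds

**AMS subject classifications.** 90B35, 68W25

## 1. Introduction.

A *malleable task* (now often called moldable) is a task whose number of processors is chosen by the scheduler before it starts. The practical algorithms for such tasks search among schedules of a very simple shape, and compare the result with a very simple lower bound. The reference example is the $\frac32$-dual approximation of Mounié, Rapine and Trystram [10]. To know whether such an algorithm can be improved, one needs to know how much is lost by the shape and by the lower bound themselves.

In this paper, we consider $n$ independent tasks $T_1,\dots,T_n$ and $m$ identical processors. On $p$ processors, $T_i$ runs without interruption for a time $t_{i,p}$, and a processor handles one task at a time. The tasks are always assumed *monotonic*: $t_{i,p}$ is non-increasing in $p$, and the work $p\,t_{i,p}$ is non-decreasing. We denote by $d^*$ the optimal makespan over all schedules.

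In a given schedule, a task is *parallel* if it uses at least two processors. We consider three restrictions.

- A schedule has *depth* at most $k$ if each processor executes at most $k$ parallel tasks. The sequential tasks are unrestricted.
- A schedule of depth at most 2 has a *common cut* if there is a date $h$ such that, on every processor with two parallel tasks, the first completes by $h$ and the second starts no earlier than $h$.
- A schedule is *contiguous* if each task uses an interval of processors.

The schedules of [10] have a common cut. The *price* of a class of schedules is the supremum, over all $m$ and all monotonic instances, of the best makespan in the class divided by $d^*$. Our contributions are the following.

**THEOREM 1.1.** *The price of the schedules with a common cut is $\frac32$. The price $\rho_k$ of the schedules of depth at most $k$ satisfies $\rho_1=2$, $\rho_2=\frac43$, and for every $k\ge1$*

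$$\rho_k\ \ge\ 1+\max\left\{\frac1{2^k-1},\ \frac1{3(k+1)(k+2)+1}\right\}.$$

**THEOREM 1.2.** *Let $\omega^*$ be the lower bound given by the knapsack constraints of all dual feasible functions together (definition 2.2). Every monotonic instance satisfies $d^*\le\frac43\omega^*$, and equality is attained.*

**THEOREM 1.3.** *The price of the contiguous schedules lies between $\frac{11}{10}$ and $\frac43$. The lower bound holds for each $m\ge6$.*

The lower bounds need no complexity assumption. They apply to every algorithm, however slow, that uses the stated shape or test. They are not hardness results for the problem itself.

The paper is organized as follows. Section 2 reviews earlier results and fixes the notations. Section 3 presents the worst case instances. Section 4 builds the schedule which shows that the two lower bounds of $\frac43$ are tight.

## 2. Preliminaries on Malleable Tasks.

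### 2.1. Related works.

The algorithm of [10] is a dual approximation [5]. Given a guess $d$, it either rejects $d$ by solving a knapsack problem, or builds a schedule of length at most $\frac32d$. This schedule has a shelf $S_1$ before date $d$, a shelf $S_2$ after it, and an area $S_0$ whose processors execute at most one parallel task each. Hence the price of a common cut is at most $\frac32$.

Jansen and Ohnesorge [7] lowered the guarantee to about $1.4593$. Edler, Jansen and Ohnesorge [2] then showed that the exact ratio of that algorithm is $2\sqrt e/(2\sqrt e-1)\approx1.4353$. They ask whether $\frac{10}7$ can be reached, and where the limit of the practical algorithms lies. Their ratio is the best published upper bound that we know on the price of contiguity. Their tight instance concerns one algorithm, whereas ours concern whole classes of schedules and of tests.

Much slower methods give an approximation scheme for the non-contiguous problem [9, 6], and a pseudo-polynomial $(\frac54+\varepsilon)$-approximation of the *contiguous* optimum [8]. They do not compare the two optima. Błądek, Drozdowski, Guinand and Schepler [1] showed that the two optima can differ when each task has a fixed number of processors. Such a bound does not transfer to monotonic tasks, which can always be narrowed at no cost in work. We know of no earlier explicit lower bound in the monotonic case.

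Section 4 borrows several ideas. The treatment of the small tasks is that of [10]. Halving the allotment of medium tasks, and stacking two tasks of width 3, come from [7]. The comparison of the idle times with a hyperbola comes from [7, 2]. The weights in constraint $(K3)$ below are used for sequential tasks in [4].

### 2.2. Notations and basic properties.

The *load* of a processor is its total busy time. All our instances use the following tasks.

**DEFINITION 2.1.** *The task $\langle p,t\rangle$ takes time $pt/\min(p,q)$ on $q$ processors.*

Such a task is monotonic. Its work is $pt$ on at most $p$ processors, and strictly larger beyond. Its speedup is concave, so our lower bounds also hold under that stronger hypothesis.

A function $f:(0,d]\to[0,1]$ is *dual feasible* [3] if $\sum_j x_j\le d$ implies $\sum_j f(x_j)\le1$.

**DEFINITION 2.2.** *An allotment $(p_1,\dots,p_n)\in\{1,\dots,m\}^n$ is $d$-admissible if $t_{i,p_i}\le d$ for all $i$, and*

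$$\sum_i p_i\,f(t_{i,p_i})\le m\quad\text{for every dual feasible } f.$$

*We denote by $\omega^*$ the infimum of the values $d$ for which such an allotment exists.*

By summing over the processors, we see that the allotment of a schedule of length at most $d$ is $d$-admissible. Thus $\omega^*\le d^*$.

The test of [10] uses two dual feasible functions, namely $x/d$ and the indicator of $x>d/2$. The test of [7, 2] uses $x/d$ and the step function with values $0,\frac12,1$ and thresholds $\frac37d,\frac47d$. Neither test rejects $d$ when a $d$-admissible allotment exists.

## 3. Description of the worst case instances.

### 3.1. Two shelves with a common cut.

The idea is to combine two families of tasks that need the cut at different dates.

**LEMMA 3.1.** *The price of the schedules with a common cut is at least $\frac32$.*

*Proof.* Let $m=2r+3$. Take $r$ tasks $\langle2,1\rangle$, two tasks $\langle3,\frac12\rangle$, and one task $X=\langle m,\frac2m\rangle$. Clearly $d^*\le1+\frac2m$. Consider a schedule of length less than $\frac32$ with a common cut $h$. All the tasks are parallel, since their sequential times are at least $\frac32$.

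A task $\langle2,1\rangle$ can share a processor only with $X$. These tasks therefore leave a set $Q$ of at most three processors, which executes both tasks $\langle3,\frac12\rangle$. The latter two must share a processor, so $\frac12\le h<1$.

The set $Q$ cannot also execute all of $X$, because $3+2>\frac92$. Hence $X$ shares a processor with a task $\langle2,1\rangle$. This forces $h\ge1$ or $h<\frac12$, a contradiction. We conclude by letting $m$ grow. □

### 3.2. Schedules of bounded depth.

We give two constructions. The first is tight for $k\le2$, and the second is stronger for large $k$.

**LEMMA 3.2.** *For every $k\ge1$, $\rho_k\ge2^k/(2^k-1)$.*

*Proof.* Let $m$ be even. For $1\le j<k$, family $j$ consists of $m/2$ tasks $\langle2,2^{k-j}\rangle$. Family $k$ consists of $m/2+1$ tasks $\langle m,\frac2m\rangle$. Executing the families one after the other gives $d^*\le2^k-1+\frac2m$.

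Consider a schedule of length less than $2^k$. We show by induction on $j<k$ that the tasks of family $j$ use two processors each and cover all the processors. The earlier families leave less than $2^{k-j+1}$ time units on each processor. Hence a task of family $j$ can neither be sequential nor share a processor with another task of that family. As there are $m/2$ such tasks, the claim follows.

Less than 2 time units per processor remain for family $k$, so its tasks are all parallel. Their allotments sum to at least $m+2$, so two of them share a processor. This processor executes at least $k+1$ parallel tasks. Thus $\rho_k\ge 2^k/(2^k-1+\frac2m)$ for every even $m$. □

**LEMMA 3.3.** *For every $k\ge1$, $\rho_k\ge1+1/H$, where $H=3(k+1)(k+2)+1$.*

*Proof.* Let $m=k+2$. For $1\le j<m$, put $\tau_j=m+j$ and $G_j=\tau_1+\dots+\tau_j$. Put $G_m=G_{m-1}$, so that $H=2G_m+1$. The tasks are

$$X_j=\langle m+1-j,\ \tau_j\rangle\quad(1\le j<m),\qquad Y_j=\langle1,\ H-G_j\rangle\quad(1\le j\le m).$$

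Execute $X_1,\dots,X_{m-1}$ successively, with $X_j$ on processors $j,\dots,m$, and complete processor $j$ with $Y_j$. This schedule has length $H$ and no idle time.

Consider any schedule of length less than $H+1$. Two tasks $Y_j$ cannot share a processor, so we may number the processors so that $Y_j$ runs on processor $j$ only. The total work is at least $mH$, so every load exceeds $H-m$.

Assume that $X_i$ uses exactly the processors $i,\dots,m$ for all $i<j$. Then processors $1,\dots,j-1$ already have load $H$ and can receive nothing else. Processor $j$ has so far a load $H-\tau_j<H-m$. It must therefore execute some $X_i$ with $i\ge j$, in time less than $\tau_j+1$. Since $\tau_i\ge\tau_j+1$ for $i>j$, this task is $X_j$. On at most $m-j$ processors, it would take at least $\tau_j+\tau_j/(m-j)>\tau_j+1$. Hence it uses exactly the processors $j,\dots,m$.

By induction, processor $m$ executes $k+1$ parallel tasks. □

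### 3.3. The knapsack constraints.

**LEMMA 3.4.** *There is an instance with $\omega^*\le3$ and $d^*\ge4$.*

*Proof.* Take $m=4$ and the tasks $\langle1,3\rangle$, $\langle1,3\rangle$, $\langle1,2\rangle$ and $X=\langle4,1\rangle$. The allotment $(1,1,1,4)$ is 3-admissible. Indeed, its execution times, counted once per processor, can be split into the four lists $(3)$, $(3)$, $(2,1)$ and $(1,1,1)$.

In a schedule of length less than 4, the two tasks of length 3 share no processor with another task. The task $X$ cannot be sequential, so it uses both remaining processors for 2 time units. One of them also executes $\langle1,2\rangle$ and has load 4, a contradiction. □

Thus a dual approximation that rejects $d$ only when no $d$-admissible allotment exists cannot have a guarantee below $\frac43$, whatever schedules it builds.

### 3.4. Contiguous schedules.

The idea is to force a task onto three processors, each tied to a further processor by another task. The middle one would then need three neighbors.

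**LEMMA 3.5.** *For every $m\ge6$, there is an instance with $d^*=10$ whose contiguous schedules all have length at least 11.*

*Proof.* Take the tasks

$$S=\langle3,2\rangle,\quad A=\langle2,1\rangle,\quad B=\langle2,3\rangle,\quad C=\langle2,6\rangle,$$

six tasks $\langle1,t\rangle$ with $t=9,7,7,5,4,2$, and $m-6$ tasks $\langle1,10\rangle$. The minimal total work is $10m$. Give each task $\langle1,10\rangle$ its own processor, and schedule the others as follows, where a task $\langle1,t\rangle$ is named by its length.

| Processor | Tasks and time intervals |
|---|---|
| 1 | $S$ on $[0,2]$, 7 on $[2,9]$, $A$ on $[9,10]$ |
| 2 | $S$ on $[0,2]$, 5 on $[2,7]$, $B$ on $[7,10]$ |
| 3 | $S$ on $[0,2]$, 2 on $[2,4]$, $C$ on $[4,10]$ |
| 4 | 9 on $[0,9]$, $A$ on $[9,10]$ |
| 5 | 7 on $[0,7]$, $B$ on $[7,10]$ |
| 6 | 4 on $[0,4]$, $C$ on $[4,10]$ |

Hence $d^*=10$.

Suppose that a contiguous schedule has length less than 11. All possible execution times are integers, so all loads are at most 10. By the bound on the work, they all equal 10, and no task $\langle p,t\rangle$ uses more than $p$ processors. The tasks $\langle1,10\rangle$ fill $m-6$ processors, and $C$ uses two processors.

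Call *piece* the part of a task on one processor. No two of the pieces of lengths $9,7,7,6,6,5$ fit together. They leave gaps of lengths $1,3,3,4,4,5$ on the six remaining processors. These gaps must be filled exactly by $A$, $B$, $S$ and the tasks of lengths 4 and 2. Neither $B$ nor $S$ is sequential, since it would take time 6. The gap of length 1 takes a piece of $A$, which leaves exactly one other piece of length 1.

Suppose that a processor $P$ of $C$ is completed by pieces of lengths 1 and 3. Then $P$ executes three tasks that use two processors each. Its partner for $A$ holds the task of length 9. Its partner for $C$ holds no piece of length 3, for lack of another piece of length 1. The three partners of $P$ are therefore distinct, which contradicts contiguity.

Hence one processor of $C$ receives the task of length 4. The other receives the task of length 2 and a piece of $S$ of length 2, so $S$ uses three processors. The gaps $3,3,5$ must now take one piece of $A$, two of $B$ and two of $S$. The two pieces of $S$ lie on different processors, so the only possibility is $\{B\}$, $\{A,S\}$, $\{B,S\}$.

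Each processor of $S$ thus shares one of $A,B,C$ with a processor that does not execute $S$. This is impossible for the middle processor of $S$. □

## 4. Description of the matching schedule.

### 4.1. Principle.

This section proves the following statement.

**PROPOSITION 4.1.** *If a monotonic instance has a $d$-admissible allotment, then it has a contiguous schedule within $[0,\frac43d]$ in which every parallel task starts at time $0$ or completes at time $\frac43d$.*

Such a schedule has depth at most 2. We first place the long tasks, and then put at most one short parallel task on top of each processor. The instance of lemma 3.2 shows that this second step has no room to spare. We will therefore keep track of the idle area that it cannot use.

### 4.2. Structure of an admissible allotment.

Scale the times so that $d=3$. Let $(p_i)$ be the admissible allotment, and put $t_i=t_{i,p_i}$ and $w_i=p_it_i$. A task is

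- *tall* if $t_i>2$,
- *medium* if $1<t_i\le2$,
- *thin* if $t_i\le1<w_i$,
- *small* if $w_i\le1$.

Let $b$ be the sum of $p_i$ over the tall tasks. The function $x/3$ is dual feasible. So are the two functions equal to 0 on $(0,1]$, to 1 on $(2,3]$, and respectively to $x/3$ and to $\frac12$ on $(1,2]$. We obtain

$$(K1)\ \ \sum_i w_i\le3m,\qquad (K2)\ \sum_{\text{medium}}w_i\le3(m-b),\qquad (K3)\ \sum_{\text{medium}}p_i\le2(m-b).$$

We will only give $T_i$ a number $q\le p_i$ of processors. By monotony, it then takes time at most $w_i/q$. We reserve exactly this time, so that its work is always $w_i$. Note that a thin task satisfies $p_i\ge\lceil w_i\rceil$.

A *layout* is a contiguous schedule of some of the tasks within $[0,4]$, of the following form. Each processor has, in this order, a *bottom* task starting at 0, some sequential tasks, one idle interval, and a *top* task completing at 4. Any of these may be absent. The *deficit* of a processor is 3 minus its load, and may be negative. Constraint $(K1)$ gives:

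**REMARK 1.** *In a layout on $m$ processors, the total deficit is at least the work of the tasks not yet placed.*

### 4.3. Setting aside the small tasks.

By remark 1, a least loaded processor always has an idle interval of length at least 1. The small tasks can thus be inserted last, one at a time, as in [10]. It remains to find a layout of the other tasks.

Call *single* a task with $1<w_i\le2$. A *block* is one of the following, started at time 0:

- a task with $w_i>2$ on $\lceil w_i/4\rceil\le p_i$ processors;
- two singles on one processor;
- a *lone* single on one processor;
- an empty processor.

Blocks of the first two kinds have loads in $(2,4]$. The *upright layout* of a set $U$ of tasks puts them in blocks, with at most one lone single and no empty processor. We denote by $N(U)$ its number of processors.

Our layouts will consist of blocks and of *groups*. A group is a layout on an interval of processors that will receive no further thin task. Blocks and groups can be permuted freely.

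A processor is *open* if it belongs to a block and has load at most 3. Its *capacity* is then the minimum of 1 and its deficit. The other processors have capacity 0. The *waste* is the total deficit minus the total capacity. From the definitions we get:

**PROPERTY 1.** *The waste of a group is its deficit. The waste of an empty processor is 2, and that of a lone single of work $s$ is $2-s<1$. Every other block has waste at most 0.*

### 4.4. Filling the top shelf.

**LEMMA 4.2.** *Consider a layout of blocks and groups with total capacity $c$. Let $R$ be a set of thin tasks, with total work $W$ and smallest work $w$. The tasks of $R$ can be added as top tasks if*

*(i) $W\le c+1$, or*

*(ii) $|R|\ge2$ and $W\le c+\frac45w-1$.*

*Proof.* Define the *gap* of an open processor as 1 plus its capacity. It lies in $[1,2]$ and does not exceed the idle time. Make the open processors consecutive, by non-increasing gap.

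Take the tasks in any order. Let $x$ be the work of the current task, and let $g_1\ge\dots\ge g_r$ be the gaps not yet used. Give the task the first $j$ of these processors, where $j$ is the least index such that $jg_j\ge x$. This is allowed, since $j\le\lceil x\rceil$. By minimality $(j-1)g_j<x$. The capacity consumed is at most

$$(j-1)+(g_j-1).\tag{4.1}$$

This is less than $x$: it is at most 1 if $j=1$, and at most $(j-1)g_j$ otherwise.

Suppose now that a task of work $x$ finds no index $j$. The unused capacity is then less than $x-1$. This is clear if $r=0$. Otherwise it is at most $(r-1)+(g_r-1)\le rg_r-1<x-1$. Hence $W>c+1$, which proves (i).

For (ii), if the task that fails is not the last one, then $W>c+w$. Suppose that it is the last one. Let $y$ be the work of the previous task, and $\gamma$ the smallest gap that this previous task used. By (4.1), it consumed less than $y/\gamma+\gamma-1$. The unused gaps satisfy $g_j\le\min(\gamma,x/j)$, so the unused capacity is at most

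$$\int_0^x\bigl(\min(\gamma,x/z)-1\bigr)\,dz=x\ln\gamma .$$

It follows that

$$W-c>y\Bigl(1-\frac1\gamma\Bigr)+x(1-\ln\gamma)-(\gamma-1)\ge w\Bigl(2-\frac1\gamma-\ln\gamma\Bigr)-(\gamma-1).$$

The last expression decreases on $[1,2]$. It is thus at least $(\frac32-\ln2)w-1>\frac45w-1$, which proves (ii). □

By remark 1 and (i), a layout on $m$ processors can be completed as soon as it contains all the tall and medium tasks and has waste at most 1.

### 4.5. Packing the medium tasks.

Define the *width* of a medium task as $a_i=\lceil w_i/2\rceil\le p_i$. On $a_i$ processors it takes time at most 2. Hence a bottom row and a top row of medium tasks, each of total width at most $q$, always fit on $q$ processors. The tasks of width 1 are singles. Any other task has $w_i>2a_i-2$, and its block uses $\lceil a_i/2\rceil$ processors.

**LEMMA 4.3.** *Let $M$ be a set of medium tasks and $\mu$ an integer such that*

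$$\sum_M w_i\le3\mu,\qquad\sum_M a_i\le2\mu,\qquad N(M)\ge\mu.$$

*Then $M$ has a layout of blocks and groups on $\mu$ processors with waste at most 1.*

*Proof.* We use induction on $|M|$, and write $N=N(M)$. If $N=\mu$, the upright layout is suitable. Assume $N>\mu$, and put

$$D=3\mu-\sum w_i\ge0,\qquad\Delta=2\mu-\sum a_i\ge0.$$

The *odd items* are the tasks of odd width at least 3, together with one single if the number of singles is odd. If there are $o$ of them, then $2N=\sum a_i+o$, that is,

$$o=\Delta+2(N-\mu).\tag{4.2}$$

Call *fillers* the tasks of width 1 or 2, and let $F$ be their total width. Every even number from 0 to $F$ is the total width of a set of fillers, and such a set contains an even number of singles. Let $n_3$ be the number of tasks of width 3. We have $2D=3\Delta+\sum(3a_i-2w_i)$. A term of this sum is less than 1 if $a_i=1$, and less than $4-a_i$ otherwise. Therefore

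$$0\le2D<3\Delta+F+n_3-\sum_{a_i\ge5}(a_i-4).\tag{4.3}$$

To *detach* a nonempty subset means to lay it out on $q$ processors with waste at most 0, in such a way that the other tasks satisfy the hypotheses with $\mu-q$. Whenever this is possible, the induction concludes. After each step we may thus assume that it did not apply.

**Step 1: blocks.** Consider the block of a task of width at least 2, or of two singles. It can be detached if its deficit is at most $D$, provided that $\Delta\ge1$ when its total width is odd. This leaves $N-\mu$ unchanged.

The deficit of the block is negative for the width 4 and for all widths at least 6. It is less than 1 for the widths 2 and 5, and for two singles. Hence no even width exceeds 2, and if $\Delta\ge1$ then no width exceeds 5.

**Step 2: tasks of width 3.** Suppose $n_3\ge2$. If two such tasks have total work at least 9, we stack them on three processors and detach this group. This lowers $N-\mu$ by one. Otherwise, each of these works lies in $(4,5)$, and at most one is $\frac92$ or more.

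Assume first $N=\mu+1$, so that we must save exactly one processor in the upright layout. Let $u\le v$ be the works of two tasks of width 3.

- If there is no lone single, stack these two tasks. The waste is at most $9-u-v<1$.
- If the lone single has work $s\le4-u/2$, put it above the block of the task of work $u$, and make this block a group. The waste is at most $6-u-s<1$.
- If $s>4-u/2$, stack the two tasks. The waste is at most $(9-2u)+(2-s)<7-\frac32u<1$.

In each case the lemma holds.

Assume next $N\ge\mu+2$ and $n_3\ge3$. Take three such tasks, of works $u\le v\le z$. On four processors, give two processors to each of the first two, and put the third on top, on three processors. The loads are less than $\frac94+\frac53<4$. The work exceeds 12, the width exceeds 8, and $N-\mu$ drops by two. So this group can be detached.

We are left with $n_3\le1$, or with $n_3=2$ and $N\ge\mu+2$.

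**Step 3: wide tasks.** Suppose that two tasks have odd widths $a\ge a'\ge5$. If $a>a'$, then $\Delta=0$ by step 1, and (4.3) gives $F>a+a'-10\ge a-a'$. So in all cases some fillers have total width exactly $a-a'$. Put the first task in a bottom row, and the second with these fillers in a top row. This group uses $a$ processors, has width $2a$, and has work more than

$$(2a-2)+(2a'-2)+(a-a')>3a.$$

By (4.2), $N-\mu$ drops by one. So the group can be detached.

**Step 4: the remaining sets.** Now at most one task has width $a\ge5$. By (4.2) and steps 1 and 2, the widths of the odd items are

$$(5,3,1)\ \text{ with }\Delta=1,\qquad\text{or}\qquad(a,3),\ (a,3,3,1),\ (a,1),\ (3,1)\ \text{ with }\Delta=0.$$

Let $F'$ be the total width of the fillers that are not odd items. It is even.

We first show that $D<1$. If $F'>0$ or $\Delta=1$, step 1 failed to detach a block of deficit less than 1, so $D<1$. Otherwise the right-hand side of (4.3) is at most 2, and again $D<1$. It therefore suffices to find any layout of $M$ on $\mu$ processors, and to treat it as one group.

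We place the odd items with some fillers as follows. The other fillers go upright, where they use half their total width in processors. This gives $\mu$ processors in all.

- For $(5,3,1)$, put the widths 3 and 1 above the width 5.
- For $(a,3)$, inequality (4.3) and parity give $F'\ge a-3$. Use the rows $a$ and $3+(a-3)$.
- For $(a,3,3,1)$, they give $F'\ge a-5$. Use the rows $a+1$ and $3+3+(a-5)$.
- For $(a,1)$, where we now also allow $a=3$, they give $F'\ge a-3$. If $F'\ge a-1$, use the rows $a$ and $1+(a-1)$.

Only the case $(a,1)$ with $F'=a-3$ remains. Then $\mu=a-1$. Put the task of width $a$ at the bottom, on all $a-1$ processors. Put the others, of total width $a-2$, in a top row. Write the work of the first as $2(a-1)+e$, and the other works as $a_i+e_i$. All these excesses are positive, and $D\ge0$ means $e+\sum e_i\le1$. Every load is thus at most $3+e+\sum e_i\le4$. □

### 4.6. Completing the schedule.

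We now prove proposition 4.1. Put the tall tasks upright. None of them is a single, and they leave $\mu\ge m-b$ processors. Let $M$ be the set of medium tasks. If $N(M)\ge\mu$, lemma 4.3 applies by $(K2)$ and $(K3)$. It gives a layout with waste at most 1, and lemma 4.2 concludes.

Otherwise, let $U$ be an inclusion-wise maximal set of non-small tasks that contains all the tall and medium tasks and satisfies $N(U)\le m$. Take its upright layout, with $q=m-N(U)$ empty processors. Let $R$ be the set of the remaining thin tasks, which we may assume nonempty. Put $\sigma=2-s$ if there is a lone single of work $s$, and $\sigma=0$ otherwise. The waste is at most $2q+\sigma$, with $\sigma<1$.

If $q=0$, lemma 4.2(i) applies. Assume $q\ge1$. By maximality of $U$, the smallest work $w$ in $R$ satisfies $w>4q$. We distinguish two cases.

**Case 1: $|R|\ge2$.** By remark 1, lemma 4.2(ii) applies if $2q+\sigma\le\frac45w-1$. This holds if $q\ge2$. It also holds if $q=1$ and $w\ge4+2\sigma$.

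Otherwise $q=1$, there is a lone single, and $s+w/2<4$. Put the task of work $w$ on top of the empty processor and of the processor of the lone single. These two processors form a group of deficit $6-s-w<1$, and lemma 4.2(i) applies to the rest of $R$.

**Case 2: $R=\{X\}$.** We first spread the load, by applying the following operations as long as possible.

1. If two lone singles have total work at most 3, put them on one processor.
2. If a processor is empty and a block has load more than 3, give this processor to the block. Two singles are separated, while any other task gets one more processor.

In operation 2 the allotment stays at most $p_i$, because $t_i\le3$. Operation 1 never creates a load above 3, so the process stops. At the end, every nonempty processor has load more than $\frac32$, except possibly one, whose load is more than 1.

If no load exceeds 3, we put $X$ on top with its original allotment, on which it takes time at most 1.

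Otherwise no processor is empty. Order the blocks so that the idle times satisfy $h_1\ge\dots\ge h_m$. Then $h_1<3$, and $h_j<\frac52$ for $j\ge2$. If some $j$ satisfies $h_j\ge\max(1,w/j)$, the least such $j$ is at most $\lceil w\rceil$, and $X$ fits on top of the first $j$ processors. If there is no such $j$, the total deficit is at most

$$\Phi(w)=2+\sum_{2\le j\le w}\Bigl(\min\bigl(\tfrac52,\tfrac wj\bigr)-1\Bigr).$$

For $4<w\le5$ we have $\Phi(w)=\frac{13}{12}w-1<w$. For $5\le w\le6$ we have $\Phi(w)=\frac12+\frac{47}{60}w<w$. For $w\ge6$, since $\ln\frac52<\frac{11}{12}$,

$$\Phi(w)\le2+\int_1^w\Bigl(\min\bigl(\tfrac52,\tfrac wz\bigr)-1\Bigr)dz=\tfrac12+w\ln\tfrac52<w .$$

This contradicts remark 1, and completes the proof of proposition 4.1. □

### 4.7. Proof of the theorems.

The allotment of an optimal schedule is $d^*$-admissible. By proposition 4.1, there is thus a contiguous schedule of depth at most 2 and of length at most $\frac43d^*$. With lemma 3.2 this gives $\rho_2=\frac43$, and with lemma 3.5 it gives theorem 1.3. Proposition 4.1 and lemma 3.4 give theorem 1.2. The price of a common cut follows from lemma 3.1 and [10], and the bounds for general $k$ are lemmas 3.2 and 3.3.

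It remains to check that $\rho_1\le2$. Let $w_i$ be the works in an optimal schedule. Give each task with $w_i\ge d^*$ its own $\lfloor w_i/d^*\rfloor$ processors. This uses at most $m$ processors and increases no allotment, and these tasks complete before $2d^*$. Then add each other task sequentially to a least loaded processor, whose load is at most $d^*$. This proves theorem 1.1. □

## 5. Conclusion.

We have determined the limits of the two-shelf method for independent monotonic tasks. The factor $\frac32$ of [10] is optimal for shelves separated by a common date. When the boundary between the shelves may vary from one processor to another, the exact factor is $\frac43$. A dual approximation with a better guarantee must change two things at once: it must put three parallel tasks on some processor, and it must reject some guesses that satisfy the knapsack constraints of all dual feasible functions. Even then, contiguous schedules cannot guarantee less than $\frac{11}{10}$ against the unrestricted optimum.

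The exact price of contiguity remains open, as do the value of $\rho_3\in[\frac87,\frac43]$ and the order of $\rho_k-1$ for large $k$.

## REFERENCES

[1] I. Błądek, M. Drozdowski, F. Guinand, and X. Schepler. On contiguous and non-contiguous parallel task scheduling. *Journal of Scheduling*, 18(5):487–495, 2015.

[2] B. Edler, K. Jansen, and F. Ohnesorge. Contiguous monotone moldable job scheduling. arXiv:2611.32688, 2026.

[3] S.P. Fekete and J. Schepers. New classes of fast lower bounds for bin packing problems. *Mathematical Programming*, 91:11–31, 2001.

[4] S.B. Germann, K. Jansen, F. Ohnesorge, and M. Tutas. 3/2-dual approximation for CPU/GPU scheduling. In *Proceedings of SEA*, 2024.

[5] D.S. Hochbaum and D.B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM*, 34:144–162, 1987.

[6] K. Jansen and F. Land. Scheduling monotone moldable jobs in linear time. In *Proceedings of IPDPS*, pages 172–181, 2018.

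[7] K. Jansen and F. Ohnesorge. A practical 73/50 approximation for contiguous monotone moldable job scheduling. In *Proceedings of STACS*, 2026. arXiv:2601.02836.

[8] K. Jansen and M. Rau. Closing the gap for pseudo-polynomial strip packing. In *Proceedings of ESA*, 2019. arXiv:1712.04922.

[9] K. Jansen and R. Thöle. Approximation algorithms for scheduling parallel jobs. *SIAM Journal on Computing*, 39(8):3571–3615, 2010.

[10] G. Mounié, C. Rapine, and D. Trystram. A 3/2-dual approximation algorithm for scheduling independent monotonic malleable tasks. *SIAM Journal on Computing*, 37(2):401–412, 2007.
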